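# A duality-free proof of the partition bounds for the tensor spectral $p$-norm and nuclear $p$-norm

Claude

*Autonomous unpublished manuscript*

**Abstract** Chen and Li bounded the spectral $p$-norm and the nuclear $p$-norm of a real tensor from both sides by the norms of the subtensors in an arbitrary partition, for $1\le p\le\infty$. This note proves their theorem in full, directly from the definitions. Cutting rank-one tensors along the partition gives two of the four bounds, one by Hölder's inequality and one by Minkowski's. Padding rank-one tensors with zeros gives the other two. The duality between the two norms, on which the original proof of the nuclear lower bound rests, is not used.

**Keywords** Spectral norm · Nuclear norm · Tensor partition · Rank-one tensor

**Mathematics Subject Classification** 15A60 · 15A69

## 1 Introduction

The spectral $p$-norm of a real tensor $\mathcal T$, introduced by Lim [10], is the largest inner product of $\mathcal T$ with a rank-one tensor of unit $L_p$-norm. The nuclear $p$-norm, studied by Friedland and Lim [3], is the least total $L_p$-norm of rank-one tensors that add up to $\mathcal T$. From order three on, both are NP-hard to compute even for $p=2$ [3, 5]. It is therefore useful to estimate them from smaller pieces of the tensor.

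For block matrices and $p=2$, such estimates go back at least to Bhatia and Kittaneh [1]. Li [8] obtained them for $p=2$ and regular partitions of a tensor, and conjectured them for all partitions into subtensors with consecutive indices. Chen and Li [2, Theorem 3.1] settled the conjecture in a stronger form, allowing any $1\le p\le\infty$ and nonconsecutive indices. Kong [7] gave a second, concise proof of the conjecture itself, which concerns $p=2$. The bounds for general $p$ were later used to approximate the nuclear $p$-norm [4].

In this note we give a shorter proof of the full theorem of Chen and Li. The longest route in [2] is the one to the lower bound of the nuclear $p$-norm, which is reached by dualizing the upper bound of the spectral $p$-norm. We show that this lower bound is just the triangle inequality in $\mathbb R^m$, where $m$ is the number of subtensors. For the other three bounds we keep the ideas of [2], in a homogeneous form that needs no optimal solutions and no case distinctions. No result of [2] is assumed.

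Section 2 fixes the definitions, and Sect. 3 contains the theorem and its proof. Section 4 compares the proof with earlier ones and applies it to a family of quasi-norms.

## 2 Preparation

Let $\mathbb I^k=\{1,\dots,n_k\}$ for $k=1,\dots,d$. A tensor in $\mathbb R^{n_1\times\dots\times n_d}$ is a real array indexed by $\mathbb I^1\times\dots\times\mathbb I^d$. The inner product $\langle\cdot,\cdot\rangle$ and the $L_p$-norm $\|\cdot\|_p$ are taken entrywise, as for vectors. Throughout, $1\le p,q\le\infty$ and $\frac1p+\frac1q=1$.

A tensor is *simple* if it is an outer product $\mathbf x^1\otimes\dots\otimes\mathbf x^d$, with entries $x^1_{i_1}\cdots x^d_{i_d}$. The zero tensor counts as simple. We have

$$\|\mathbf x^1\otimes\dots\otimes\mathbf x^d\|_p=\|\mathbf x^1\|_p\cdots\|\mathbf x^d\|_p, \tag{1}$$

because the sum over $(i_1,\dots,i_d)$, or the maximum if $p=\infty$, factors over the $d$ indices.

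### 2.1 The two norms

**Definition 2.1** The spectral $p$-norm and the nuclear $p$-norm of $\mathcal T$ are

$$\|\mathcal T\|_{p_\sigma}=\max\big\{\langle\mathcal T,\mathbf x^1\otimes\dots\otimes\mathbf x^d\rangle:\ \|\mathbf x^k\|_p=1\text{ for all }k\big\},$$

$$\|\mathcal T\|_{p_*}=\inf\Big\{\sum_{i=1}^r|\lambda_i|:\ \mathcal T=\sum_{i=1}^r\lambda_i\,\mathbf x_i^1\otimes\dots\otimes\mathbf x_i^d,\ \|\mathbf x_i^k\|_p=1\text{ for all }i,k,\ r\in\mathbb N\Big\}.$$

The infimum is attained, but we do not need this.

A *decomposition* of $\mathcal T$ is a finite sum $\mathcal T=\sum_i\mathcal X^i$ of simple tensors, and its *cost* is $\sum_i\|\mathcal X^i\|_p$. By (1), the simple tensors are exactly the multiples $\lambda\,\mathbf x^1\otimes\dots\otimes\mathbf x^d$ of outer products of unit vectors, and such a multiple has $L_p$-norm $|\lambda|$. So Definition 2.1 says:

- **(S)** $\|\mathcal T\|_{p_\sigma}$ is the least $c$ such that $\langle\mathcal T,\mathcal X\rangle\le c\,\|\mathcal X\|_p$ for all simple $\mathcal X$.
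- **(N)** $\|\mathcal T\|_{p_*}$ is the infimum of the costs of the decompositions of $\mathcal T$.

### 2.2 Arbitrary partitions

**Definition 2.2** [2, Definition 2.9] Let $\mathbb I^1\times\dots\times\mathbb I^d$ be the disjoint union of nonempty *blocks* $\mathbb I_j^1\times\dots\times\mathbb I_j^d$, $j=1,\dots,m$, where each $\mathbb I_j^k$ is any subset of $\mathbb I^k$. For a tensor $\mathcal X$, write $\mathcal X_j$ for its restriction to block $j$, a tensor of size $|\mathbb I_j^1|\times\dots\times|\mathbb I_j^d|$. Then $\{\mathcal X_1,\dots,\mathcal X_m\}$ is an *arbitrary partition* of $\mathcal X$.

Put $\mathbf w(\mathcal X)=(\|\mathcal X_1\|_p,\dots,\|\mathcal X_m\|_p)\in\mathbb R^m$. Grouping the entries by block gives

$$\langle\mathcal T,\mathcal X\rangle=\sum_{j=1}^m\langle\mathcal T_j,\mathcal X_j\rangle\qquad\text{and}\qquad\|\mathbf w(\mathcal X)\|_p=\|\mathcal X\|_p. \tag{2}$$

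## 3 Bounds via partitions

**Theorem 3.1** (Chen and Li [2]) *Let $\{\mathcal T_1,\dots,\mathcal T_m\}$ be an arbitrary partition of a real tensor $\mathcal T$, and let $1\le p,q\le\infty$ with $\frac1p+\frac1q=1$. Put*

$$\mathbf s=(\|\mathcal T_1\|_{p_\sigma},\dots,\|\mathcal T_m\|_{p_\sigma}),\qquad\mathbf v=(\|\mathcal T_1\|_{p_*},\dots,\|\mathcal T_m\|_{p_*}).$$

*Then*

$$\|\mathbf s\|_\infty\le\|\mathcal T\|_{p_\sigma}\le\|\mathbf s\|_q\qquad\text{and}\qquad\|\mathbf v\|_p\le\|\mathcal T\|_{p_*}\le\|\mathbf v\|_1 .$$

**Proof** *Cutting.* If $\mathcal X$ is simple, so is each $\mathcal X_j$: restrict the $k$th factor to $\mathbb I_j^k$. Hence, by (2), (S) and Hölder's inequality,

$$\langle\mathcal T,\mathcal X\rangle=\sum_j\langle\mathcal T_j,\mathcal X_j\rangle\le\langle\mathbf s,\mathbf w(\mathcal X)\rangle\le\|\mathbf s\|_q\,\|\mathcal X\|_p, \tag{3}$$

so $\|\mathcal T\|_{p_\sigma}\le\|\mathbf s\|_q$. Likewise, any decomposition $\mathcal T=\sum_i\mathcal X^i$ restricts to decompositions $\mathcal T_j=\sum_i\mathcal X^i_j$, so (N) gives $\mathbf 0\le\mathbf v\le\sum_i\mathbf w(\mathcal X^i)$ entrywise. By Minkowski's inequality and (2),

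$$\|\mathbf v\|_p\le\Big\|\sum_i\mathbf w(\mathcal X^i)\Big\|_p\le\sum_i\|\mathcal X^i\|_p, \tag{4}$$

so $\|\mathbf v\|_p\le\|\mathcal T\|_{p_*}$.

*Padding.* If $\mathcal Y$ is a simple tensor on block $j$, its extension by zeros $\overline{\mathcal Y}$ has the same $L_p$-norm and is again simple: extend each factor by zeros. Hence

$$\langle\mathcal T_j,\mathcal Y\rangle=\langle\mathcal T,\overline{\mathcal Y}\rangle\le\|\mathcal T\|_{p_\sigma}\|\mathcal Y\|_p,$$

so $\|\mathbf s\|_\infty\le\|\mathcal T\|_{p_\sigma}$. Likewise, any decompositions of $\mathcal T_1,\dots,\mathcal T_m$, once padded, together form a decomposition of $\mathcal T$ whose cost is the sum of their costs, so $\|\mathcal T\|_{p_*}\le\|\mathbf v\|_1$. $\square$

Taking $p=2$ and each $\mathbb I_j^k$ an interval gives Li's conjecture [8, Conjecture 3.5].

## 4 Discussions and an application

We first compare the proof with that of [2]. Inequality (3) is the second step of that proof in homogeneous form, and padding appears in its first and fourth steps. The main saving is in the third step, the bound $\|\mathbf v\|_p\le\|\mathcal T\|_{p_*}$. There Chen and Li use:

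- the spectral upper bound, applied to an auxiliary tensor;
- the formula $\|\mathcal T\|_{p_*}=\max\{\langle\mathcal T,\mathcal Z\rangle:\|\mathcal Z\|_{p_\sigma}\le1\}$, for $\mathcal T$ and for every $\mathcal T_j$, which rests on the separation theorem for convex sets;
- a rescaling of the blocks that turns one constrained maximum into nested maxima;
- the equality case of Hölder's inequality.

Line (4) replaces all four. We also do not need the fact, used in their fourth step, that padding preserves the nuclear $p$-norm of a general tensor. Only simple tensors are ever padded.

The device behind (4), estimating each rank-one term and summing, is the standard way of handling a projective tensor norm [11, Chap. 2]. Chen and Li use it themselves for matrix unfoldings [2, Lemma 4.5]. Replacing blocks by their norms, as $\mathbf w$ does, is known as norm compression; see [9].

The proof in [2] is the only earlier proof of the full theorem that we know. Kong's result [7], as stated in its abstract, is Li's conjecture for $p=2$. The body of that paper was not available to us, so we cannot compare the two arguments line by line, and we claim no novelty for ours when $p=2$.

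The two classical inequalities we used are themselves special cases of the theorem. Take $d=1$, so that every tensor is simple, and partition a vector $\mathbf t$ into its entries, so that $\mathbf s=\mathbf v=(|t_1|,\dots,|t_m|)$. By (S), the bound $\|\mathbf t\|_{p_\sigma}\le\|\mathbf s\|_q$ says that $\langle\mathbf t,\mathbf x\rangle\le\|\mathbf t\|_q\|\mathbf x\|_p$, which is Hölder's inequality. By (N), the bound $\|\mathbf v\|_p\le\|\mathbf t\|_{p_*}$ says that $\|\sum_i\mathbf x^i\|_p\le\sum_i\|\mathbf x^i\|_p$, which is Minkowski's. Every proof of Theorem 3.1 must therefore use or reprove both. Ours uses each once and invokes no other theorem.

Finally, since no duality is involved, the argument does not need the nuclear $p$-norm to be convex. For $0<\alpha<1$, let

$$\|\mathcal T\|_{p,\alpha}=\inf\Big(\sum_i\|\mathcal X^i\|_p^\alpha\Big)^{1/\alpha},$$

with the infimum over all decompositions $\mathcal T=\sum_i\mathcal X^i$. For matrices and $p=2$ this is the Schatten $\alpha$-quasi-norm (see [6, Sect. 4.2]), which in general is not convex and so is not the dual of any norm.

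**Proposition 4.1** *Let $\{\mathcal T_1,\dots,\mathcal T_m\}$ be an arbitrary partition of a real tensor $\mathcal T$, let $1\le p\le\infty$ and $0<\alpha<1$, and put $\mathbf u=(\|\mathcal T_1\|_{p,\alpha},\dots,\|\mathcal T_m\|_{p,\alpha})$. Then*

$$\|\mathbf u\|_p\le\|\mathcal T\|_{p,\alpha}\le\Big(\sum_{j=1}^m u_j^\alpha\Big)^{1/\alpha}.$$

**Proof** Take powers of vectors entrywise. Cutting a decomposition $\mathcal T=\sum_i\mathcal X^i$ gives $\mathbf 0\le\mathbf u^\alpha\le\sum_i\mathbf w(\mathcal X^i)^\alpha$. Minkowski's inequality with exponent $p/\alpha\in(1,\infty]$ and (2) then yield

$$\|\mathbf u\|_p^\alpha=\|\mathbf u^\alpha\|_{p/\alpha}\le\sum_i\|\mathbf w(\mathcal X^i)^\alpha\|_{p/\alpha}=\sum_i\|\mathcal X^i\|_p^\alpha,$$

which proves the lower bound. Padding and joining decompositions of $\mathcal T_1,\dots,\mathcal T_m$ gives $\|\mathcal T\|_{p,\alpha}^\alpha\le\sum_j u_j^\alpha$. $\square$

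## References

1. Bhatia, R., Kittaneh, F.: Norm inequalities for partitioned operators and an application. Math. Ann. **287**, 719–726 (1990)
2. Chen, B., Li, Z.: On the tensor spectral $p$-norm and its dual norm via partitions. Comput. Optim. Appl. **75**, 609–628 (2020)
3. Friedland, S., Lim, L.-H.: Nuclear norm of higher-order tensors. Math. Comput. **87**, 1255–1281 (2018)
4. Guan, J., He, S., Jiang, B., Li, Z.: $\ell_p$-sphere covering and approximating nuclear $p$-norm. arXiv:2307.15616 (2023)
5. He, S., Li, Z., Zhang, S.: Approximation algorithms for homogeneous polynomial optimization with quadratic constraints. Math. Program. **125**, 353–383 (2010)
6. Jiang, B., Yang, F., Zhang, S.: Tensor and its Tucker core: the invariance relationships. arXiv:1601.01469 (2016)
7. Kong, X.: A concise proof to the spectral and nuclear norm bounds through tensor partitions. Open Math. **17**, 365–373 (2019)
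8. Li, Z.: Bounds on the spectral norm and the nuclear norm of a tensor based on tensor partitions. SIAM J. Matrix Anal. Appl. **37**, 1440–1452 (2016)
9. Li, Z., Zhao, Y.-B.: On norm compression inequalities for partitioned block tensors. Calcolo **57**, 11 (2020)
10. Lim, L.-H.: Singular values and eigenvalues of tensors: a variational approach. In: Proceedings of the IEEE International Workshop on Computational Advances in Multi-Sensor Adaptive Processing, vol. 1, pp. 129–132 (2005)
11. Ryan, R.A.: Introduction to Tensor Products of Banach Spaces. Springer, London (2002)
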